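\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\prf}{\noindent{\bf Proof:} }
\newcommand{\eprf}{~\vrule height7pt width4pt depth1pt\medskip}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\\}
\newcommand{\Sp}{\mathbb S}
\newcommand{\g}{\mathfrak g}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tw}{\tilde w}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\title{On spherical designs and the parameter count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spherical design of strength $k$ in ${\bf R}^n$ solves $D-1$ equations, where $D$ is the dimension of the space of polynomials of degree at most $k$ on the sphere. Each point supplies $n-1$ unknowns. We show that for all $k\ge n\ge 3$ there is a design with at most $CD/n$ points, where $C$ is an {\it absolute} constant. Up to the value of $C$, this is the smallest size at which the equations can have a solution with a Jacobian of rank $D-1$.

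In particular, for fixed $n$ and large $k$ there are designs with $O(k^{n-1}/n!)$ points, with an implied constant independent of $n$.
\end{abstract}

\section{Introduction}
A finite subset of the unit sphere in ${\bf R}^n$ is a spherical design of strength $k$ if every polynomial of degree at most $k$ has the same average on this set as on the sphere. Let $N(n,k)$ be the least size of such a set. On the sphere these polynomials form a space of dimension
$$
D=D(n,k)=\binom{k+n-1}{n-1}+\binom{k+n-2}{n-1}.
$$

Lower bounds on $N(n,k)$ come from the linear program of Delsarte, Goethals and Seidel \cite{DGS}, see also Yudin \cite{Y}. Samorodnitsky \cite{Sam} proved that for fixed $n$ the optimum of this program has order $k^{n-1}$. Its exponent for $k$ proportional to $n$ was recently found by Salmon \cite{Sal}.

On the existential side, Bondarenko, Radchenko and Viazovska \cite{BRV} proved the conjecture of Korevaar and Meyers \cite{KM} that
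\begin{equation}\label{brv}
N(n,k)\le C_n k^{n-1}.
\end{equation}
So linear programming gives the right power of $k$, and the question becomes the dependence on the dimension. Uniformly in $n$ and $k$, Kane \cite{Kane} obtains designs with $O(D^2)$ points. If unequal positive weights are allowed, then $D$ points suffice by Carath\'eodory's theorem.

Counting parameters suggests a smaller size. A design with $N$ points solves $D-1$ equations in $(n-1)N$ unknowns. Call it {\it regular} if the Jacobian of this system has rank $D-1$. Equivalently, no polynomial of degree at most $k$ which is nonconstant on the sphere is critical at all points of the design. A regular design has at least $(D-1)/(n-1)$ points. Numerical work in low dimensions finds designs of about this size \cite{HS,W}. For $n=3$ their existence is, asymptotically, a conjecture of Hardin and Sloane \cite{HS}, and Xu and Xu \cite{XX} come within a factor of $1.48$ of it.

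We prove that the parameter count is attained up to a factor that depends on neither $n$ nor $k$:

\begin{theorem}\label{main}
There is an absolute constant $C$ such that for all $k\ge n\ge 3$ there is a regular spherical design of strength $k$ in ${\bf R}^n$ with at most $C\,D(n,k)/n$ points. The points are distinct and have equal weights.
\end{theorem}

\begin{corollary}
For $k\ge n\ge3$, the least size of a regular design is $\Theta(D(n,k)/n)$, with absolute implied constants.
\end{corollary}

For fixed $n$ we have $D(n,k)\sim 2k^{n-1}/(n-1)!$, and we obtain an estimate for the constant in (\ref{brv}).

\begin{corollary}
There is an absolute constant $C$ such that for every $n\ge 3$
$$
\limsup_{k\to\infty}\frac{N(n,k)}{k^{n-1}}\le\frac{C}{n!}.
$$
\end{corollary}

Our constant is large, and we do not prove the conjecture of Hardin and Sloane. We do not treat $k<n$, where designs that are not regular can be far smaller than $D/n$ \cite{ABPR}. The gap between $D/n$ and the linear programming bound remains exponential in $n$.

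The proof uses two independent random families of $O(D/n)$ points. The integration error of each family is the final value of a martingale. We replay this martingale, and move the points of the {\it other} family so as to cancel its increments. This is possible as long as the Jacobian is well conditioned, and the main difficulty is that the points become dependent. We arrange that each point by itself performs a Brownian motion. A bounded amount of additional noise then makes the points independent. On the Gram operator of the Jacobian, the effect of this noise can be undone at a cost that does not depend on the dimension. Finally, the construction is localized, so that the Lov\'asz local lemma applies however large $k$ is.

Several ingredients have known sources. Random walks under linear constraints come from discrepancy theory \cite{LM,BDG}. Lemma~\ref{noise} is a block version of the coherence condition of \cite{SCPW}. Comparing a diffusion with a noisier one through convex functions is classical, see \cite{Haj}. Lemma~\ref{signs} is a Fock space computation in the style of \cite{BS}, and its conclusion is in the spirit of \cite{BBvH}. The last step is the degree argument of \cite{BRV}.

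Section~\ref{prelim} collects facts about polynomials and matrices. Section~\ref{sampling} proves the estimate for the Jacobian, and section~\ref{construction} proves theorem~\ref{main}.

\section{Preliminaries}\label{prelim}
A design of strength $2k$ integrates $|\nabla P|^2$ exactly when $\deg P\le k$, so it is a regular design of strength $k$. Hence (\ref{brv}) gives the theorem for bounded $n$, and we may assume that $d=n-1$ is large.

We use three large constants $A,\beta,\alpha$, chosen in this order, with $A$ an integer. The dimension $d$ is large in terms of all three. The letters $C,c$ denote positive absolute constants, independent of $A,\beta,\alpha$. Put
$$
N=\lceil \alpha D/d\rceil,\qquad T=d^A,\qquad \epsilon=T^{-24d}.
$$
The design will have $2N$ points.

\head{Normalization}
We work on the sphere $\Sp$ of radius $r=\sqrt{k(k+d-1)}$, with geodesic distance and uniform probability measure $\sigma$. We write $B(x,t)$, or $B_t$, for a ball of radius $t$. Let $\Lambda=\sqrt{-\Delta}$. On the harmonics of degree $\ell$, a space of dimension $h_\ell$, it has eigenvalue $\lambda_\ell=\sqrt{\ell(\ell+d-1)}/r$. Let $V$ be the span of the harmonics with $0<\lambda_\ell\le1$, that is, with $1\le\ell\le k$. Let $V_0$ be the span of those with $0<\lambda_\ell\le 1/3$.

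Let $\{L_a\}$ be the vector fields $(x_i\partial_j-x_j\partial_i)/r$, $i<j$, viewed as an orthonormal basis of $\g=\mathfrak{so}(n)$. Put $Lf=(L_af)_a$ and $L_\xi=\sum\xi_aL_a$. Then $|Lf|=|\nabla f|$, $\sum L_a^2=\Delta$, and the $L_a$ commute with $\Delta$. For $Q\in V$ and a positive function $w$ set
$$
\|Q\|_w^2=N\int w|LQ|^2d\sigma,\qquad \|Q\|_*=N\int|LQ|\,d\sigma,\qquad \tw=\min(w,\epsilon).
$$

\head{Counting}
Let $D_t=\sum_{\lambda_\ell\le t}h_\ell$. The number $\lambda_\ell$ lies between $\ell/k$ and $\sqrt{\ell/k}$. Since $k\ge d$, the formula for $D$ gives
\begin{equation}\label{dims}
(k/d)^d\le D\le2(2ek/d)^d,\qquad D_{1/2}\le(3/4)^dD,\qquad D_t\le t^{2d}D\quad(t\ge1).
\end{equation}
We have $\sigma(B_t)\le(t/r)^d$, and $\sigma(B_{ut})\le u^d\sigma(B_t)$ for $u\ge1$. Therefore
\begin{equation}\label{balls}
N\sigma(B_t)\le(2et/d)^d,\qquad N\sigma(B_{d^2})\ge1.
\end{equation}
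By comparison with ${\bf R}^d$, Brownian motion on $\Sp$ with generator $\Delta$ satisfies
\begin{equation}\label{bm}
\Pr\Big\{\max_{s\le t}\dist(x(s),x(0))\ge u\Big\}\le e^{Cd-cu^2/t}.
\end{equation}

\head{Weights and local operators}
A {\it weight} is a positive function with $w(x)\le(1+\dist(x,y)/d^{20})^{4d}\,w(y)$ for all $x,y$. If $w$ is a weight, so is $\tw$. We consider operators between $L^2$ spaces of measures on $\Sp$. The measures may be discrete and the functions may be vector-valued. Such an operator $S$ is {\it local} if $\|1_\Omega S1_{\Omega'}\|\le\exp(-t^{1/4})$ whenever $t=\dist(\Omega,\Omega')\ge d^{10}$.

\begin{lemma}\label{weighted}
Let $S$ be local, and let $w$ be a weight or the square of a weight. Then $\|w^{1/2}Sw^{-1/2}\|\le6\|S\|+e^{-d}$.
\end{lemma}
\prf
Let $\Omega_i=\{2^i\le w<2^{i+1}\}$. For fixed $h$, the blocks $1_{\Omega_{i+h}}S1_{\Omega_i}$ have orthogonal domains and orthogonal ranges. Conjugation multiplies their norms by at most $2^{(|h|+1)/2}$. The values $|h|\le1$ contribute at most $6\|S\|$. For $|h|\ge2$, the distance $t$ between the two sets satisfies $2^{|h|-1}\le(1+t/d^{20})^{8d}$. Hence $t\ge d^{18}$ and $2^{|h|}\le\exp(t^{1/4}/2)$. This $h$ contributes at most $2^{(1-|h|)/2}e^{-d^4}$.
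\eprf

Call an even function $F$ {\it admissible} if it is supported in $[-2,2]$ and $|F^{(j)}|\le C(Cd)^jj!^2$ for all $j$. Then $|\hat F(t)|\le Ce^{-c\sqrt{|t|/d}}$. The operator $\cos(t\Lambda)$ enlarges supports by at most $|t|$ (see \cite{CGT}). So Fourier inversion gives
\begin{equation}\label{decay}
\|1_\Omega F(\Lambda)1_{\Omega'}\|\le Cd\,e^{-c\sqrt{t/d}},\qquad t=\dist(\Omega,\Omega').
\end{equation}
In particular $F(\Lambda)$ is local. Fix an admissible $\varphi$ with $0\le\varphi\le1$, equal to $1$ on $[-1,1]$ and to $0$ for $|\lambda|\ge1+1/d$. Put $\varphi_0(\lambda)=\varphi(4\lambda)$ and $\psi=\varphi\,(1-\varphi_0)/\lambda^2$.

\head{A reproducing kernel for gradients}
On $L^2(\sigma;\g)$ define
$$
\Theta=\varphi_0(\Lambda)+L\,\psi(\Lambda)L^*.
$$
This operator is self-adjoint, $\|\Theta\|\le2$, and $\Theta LQ=LQ$ for $Q\in V$. Define $U(x):\g\to L^2(\sigma;\g)$ by $U(x)^*f=(\Theta f)(x)$.

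\begin{lemma}\label{kernel}
We have $\|U(x)\|^2\le9D/d$. If $x$ is at distance at least $d^{2/3}$ from both $y$ and $-y$, then $\|U(x)^*U(y)\|\le D/d^3$. The operator $\Theta$ is local, and so is $f\mapsto(N^{-1/2}\Theta f(x_j))_j$ for any list of at most $e^{d^2}$ points.
\end{lemma}
\prf
Let $G_\ell$ be the Gegenbauer polynomial of $S^d$ with $G_\ell(1)=1$. Put $g(\theta)=G_\ell(\cos\theta)$ and $\nu=r\lambda_\ell$, so that
$$
g''+(d-1)\cot\theta\,g'+\nu^2g=0.
$$
We claim that for $\ell\ge d/20$,
\begin{equation}\label{geg}
|g(\theta)|\le2e^{-cd^{0.2}}\qquad\mbox{if }\ \nu\min(\theta,\pi-\theta)\ge d^{0.6}.
\end{equation}
The function $g\sin^{(d-1)/2}\theta$ is convex and increasing until $\sin\theta$ reaches $(d-3)/(2\ell+d-1)$. So $g>0$ for $\nu\theta\le cd$. In this range, factoring $G_\ell$ gives
$$
g\le\exp\big(-(1-\cos\theta)G_\ell'(1)\big),\qquad G'_\ell(1)=\nu^2/d.
$$
By the mean value theorem there is a point with $\nu\theta\in[d^{0.6}/2,d^{0.6}]$ where both $g$ and $|g'|/\nu$ are at most $e^{-cd^{0.2}}$. The function $g^2+g'^2/\nu^2$ decreases on $(0,\pi/2)$, and (\ref{geg}) follows by symmetry.

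The first term of $\Theta$ contributes at most $\sqrt{D_{1/2}}$ to $\|U(x)\|$. For the second term, the Gram form is
$$
\sum_\ell\psi(\lambda_\ell)^2\lambda_\ell^2\,h_\ell\;L^x_\xi L^y_{\xi'}G_\ell(x\cdot y/r^2).
$$
Here $\psi^2\lambda^4\le1$, and only degrees $\ell\ge k/16$ with $\lambda_\ell\le1+1/d$ occur. The mixed Hessian of $G_\ell$ has norm $\lambda_\ell^2/d$ at $x=y$. In general its singular values are $|G'_\ell|/r^2$ and $|g''|/r^2$. Now $G_\ell'$ is $\nu^2/d$ times the normalized Gegenbauer polynomial of $S^{d+2}$ of degree $\ell-1$. By (\ref{geg}) and the differential equation, both singular values are at most $C\lambda_\ell^2e^{-cd^{0.2}}$ for the pairs in the statement. The first two claims follow from (\ref{dims}).

For locality, let $b(\lambda)=\big(\frac{\sin(\lambda/4d)}{\lambda/4d}\big)^{4d}$. The operator $b(\Lambda)$ enlarges supports by at most $1$, and $\varphi_0/b$, $\psi/b$ are admissible. We have
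$$
U(x)\xi=(\varphi_0/b)(\Lambda)\big[b(\Lambda)\delta_x\,\xi\big]+(\psi/b)(\Lambda)\big[L\,b(\Lambda)L_\xi^*\delta_x\big].
$$
The functions in brackets are supported in $B(x,1)$. By (\ref{dims}) their norms are at most $d^{Cd}\sqrt D\,|\xi|$. So (\ref{decay}) proves the claim about lists of points. The same factorization works for $\Theta$, since $\|Lb(\Lambda)L^*\|\le Cd^2$.
\eprf

\begin{corollary}
For every weight $w$, every $Q\in V$, $x\in\Sp$ and $s\ge0$,
\begin{align}
&\|\Delta Q\|_w^2+\textstyle\sum_a\|L_aQ\|_w^2+\|\varphi_0(\Lambda)Q\|^2_w\le C\|Q\|_w^2,\label{bern}\\
&\|(1-\varphi_0(\Lambda))e^{s\Delta}Q\|_w\le Ce^{-s/32}\|Q\|_w,\label{high}\\
&w(x)|LQ(x)|^2\le C\alpha^{-1}\|Q\|_w^2,\label{point}\\
&\|Q\|_w\le CN\textstyle\int\sqrt w\,|LQ|\,d\sigma.\label{nik}
\end{align}
For $Q\in V_0$, the factor $C\alpha^{-1}$ in (\ref{point}) can be replaced by $e^{-cd}$.
\end{corollary}
\prf
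Apply lemma~\ref{weighted} to the admissible multipliers $\lambda^2\varphi$, $\varphi_0$ and $\varphi(1-\varphi_0)e^{s/32-s\lambda^2}$. The last one is admissible uniformly in $s$, by Cauchy's estimates near $1/4\le|\lambda|\le2$. Since $|\nabla w|\le w$, integration by parts gives
$$
\textstyle\int w|Lf|^2\le\int w|f|\,(|\Delta f|+|Lf|).
$$
Taking $f=L_aQ$ completes the proof of (\ref{bern}) and (\ref{high}).

Inequality (\ref{point}) is lemma~\ref{weighted} for $N^{-1/2}U(x)^*$. For $V_0$ use instead $f\mapsto N^{-1/2}(\varphi(3\Lambda)f)(x)$. It is local for the same reason, and its squared norm is at most $D_{1/2}/N$. Finally, (\ref{nik}) follows by bounding one factor $\sqrt w|LQ|$ in $\|Q\|_w^2$ by (\ref{point}).
\eprf

\head{Two lemmas on matrices}
The first lemma bounds a random signed sum without the usual logarithm of the dimension.

\begin{lemma}\label{signs}
Let $p$ be even. Let $U_j$ be finitely many linear maps into a Euclidean space, with $\|U_j\|\le1$ and $\|U_i^*U_j\|\le1/p$ for $i\ne j$. Assume that their ranges span a space of dimension at most $e^p$. Put $M_j=U_jU_j^*$. Then, for independent random signs $\varepsilon_j$,
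$$
\Big(\E\big\|\textstyle\sum\varepsilon_jM_j\big\|^p\Big)^{1/p}\le8\,\big\|\sum M_j\big\|^{1/2}.
$$
\end{lemma}
\prf
Let $m=\|\sum M_j\|$. On vector-valued functions of the signs, multiplication by $\varepsilon_j$ is $b_j+b_j^*$. Here $b_j$ deletes $\varepsilon_j$ from the monomials that contain it, and kills the other monomials. For $i\ne j$ the operators $b_i^*$ and $b_j$ commute. So for $f$ of degree at most $p$,
\begin{align*}
\Big\|\sum_jM_jb_j^*f\Big\|^2&=\sum_j\|M_jb_j^*f\|^2+\sum_{i\ne j}\la M_ib_jf,M_jb_if\ra\\
&\le m\|f\|^2+\frac1p\sum_{i,j}\|U_i^*b_jf\|^2\le2m\|f\|^2,
\end{align*}
because $\sum\|b_jf\|^2\le p\|f\|^2$. The adjoint $\sum M_jb_j$ obeys the same bound. Thus multiplication by $M=\sum\varepsilon_jM_j$ has norm at most $\sqrt{8m}$ on such functions. It follows that $\E|M^{p/2}v|^2\le(8m)^{p/2}$ for every unit vector $v$. Now sum over an orthonormal basis of the span of the ranges.
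\eprf

The second lemma will produce the noise that moves the points.

\begin{lemma}\label{noise}
Let $J,H$ be linear maps from a Euclidean space to $\g^I$, where $I$ is finite. Let $\eta=\eta(J,H)$ be the least number such that, for all $Q$ and all $j\in I$,
$$
\max\big(|(JQ)_j|^2,\ |HQ|^2\big)\le\eta\,\big(|JQ|^2+|Q|^2\big).
$$
If $\eta\le1/15$, there are operators $\Phi,\Gamma$ on $\g^I$, depending smoothly on $J,H$, with the following properties. The diagonal blocks of $\Phi\Phi^*+\Gamma\Gamma^*$ are identity matrices, its norm is at most $1+6\eta$, and
$$
|\Phi^*JQ+HQ|\le|Q|,\qquad|\Gamma^*JQ|\le|Q|.
$$
If $H=0$ then $\Phi=0$.
\end{lemma}
\prf
Put $R=(1+J^*J)^{-1}$, $K=JRJ^*$ and $\Phi=-JRH^*$. Then $0\preceq K\preceq1$, $\|K_{jj}\|\le\eta$ and $\|HR^{1/2}\|^2\le\eta$. Hence $\|\Phi\|^2\le\eta$, and $\Phi^*J+H=HR$ has norm at most $1$.

On symmetric block diagonal matrices $E$, consider the map that sends $E$ to the block diagonal part of $(1-K)E(1-K)$. Since $\|(KEK)_{jj}\|\le\eta\|E\|$, this map is within $3\eta$ of the identity. So there is a unique $E$ for which $\Phi\Phi^*+(1-K)E(1-K)$ has identity diagonal blocks, and $\|E-1\|\le4\eta/(1-3\eta)\le5\eta$. Take $\Gamma=(1-K)E^{1/2}$. Then $\Gamma^*J=E^{1/2}JR$, and $\|JR\|\le1/2$.
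\eprf

\section{A sampling inequality for dependent points}\label{sampling}

\head{Starting points}
We first write $N\sigma=\mu_1+\dots+\mu_N$, where $\mu_j$ is a probability measure supported in a ball $B(c_j,6d^2)$. Take the Voronoi regions of a maximal $2d^2$-separated set. By (\ref{balls}), each has mass at least $1$. Take a spanning tree of their adjacency graph. Starting from the leaves, each region passes less than one unit of its own mass to its parent, so that the total mass it keeps is an integer. Then split the mass kept by each region into units.

We call $c_j$ the {\it anchor} of $j$. For $z\in\Sp$ let $I_z$ be the set of indices with anchors in $B(z,3T^9)$. By (\ref{balls}), $|I_z|\le T^{9d}$.

\head{Motions}
A {\it motion} starts from independent points $x_j(0)$ with laws $\mu_j$, and follows the Stratonovich equations $dx_j=\sum_aL_a(x_j)\circ d\xi_{ja}$. Here $\xi$ is a continuous martingale in $\g^N$ with covariation $2\Sigma\,dt$. We require that
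$$
\Sigma_{jj}=\chi_j\cdot{\rm Id},\qquad\Sigma\preceq(1+\kappa)\,{\rm diag}(\chi_j\cdot{\rm Id}),
$$
where the {\it speeds} $\chi_j\ge0$ and the number $\kappa\ge0$ are deterministic step functions of time. By L\'evy's theorem, each $x_j$ is a Brownian motion run with the {\it clock} $\int\chi_j$. Call $\int\kappa\chi_j$ its {\it excess}. An instant is {\it synchronized} if all points have the same clock and the same excess. At such an instant put
$$
M(x)=U(x)U(x)^*,\qquad Z_z=\frac1N\sum_{j\in I_z}\big(M(x_j)-\E M(x_j)\big).
$$

\begin{proposition}\label{frame}
Let $\eta_0,\tau_0>0$, and let $\alpha$ be large enough in terms of $A,\eta_0,\tau_0$. Then for every motion, every $z$, and every synchronized instant with excess $\tau\le\tau_0$,
$$
\Pr\{\|Z_z\|>\eta_0\}\le T^{-10d}.
$$
\end{proposition}
\prf
We first make the points independent. Using a new Brownian motion, build a martingale $\xi'$ with covariation $2\big((1+\kappa)\,{\rm diag}(\chi_j\cdot{\rm Id})-\Sigma\big)dt$. Let $y_j$ start at $x_j(0)$ and be driven by $\xi_j+\xi_j'$. The covariation of $\xi+\xi'$ is deterministic and diagonal, so the $y_j$ are independent. Their clocks agree, so their laws add up to $N\sigma$.

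Let ${\cal F}$ be generated by all the randomness of the original motion. Given ${\cal F}$, each $\xi'_j$ is an isotropic Brownian motion in $\g$ with total variance $2\tau$ in each coordinate. Write $x_j=\gamma_jx_j(0)$, where $\gamma_j\in SO(n)$ is driven by $\xi_j$. Then $\gamma_j^{-1}y_j$ is driven by $\int{\rm Ad}(\gamma_j^{-1})d\xi_j'$, which has the same conditional law as $\xi'_j$. Hence
\begin{equation}\label{heat}
\E[f(y_j)\mid{\cal F}]=(e^{\tau\Delta}f)(x_j).
\end{equation}

The operators $M(x)$ act on the $\g$-valued functions with frequencies $\lambda_\ell\le2$. The group $SO(n)$ acts on this space, by rotation of the argument and by the adjoint action on the values. Its generators $\pi_a$ satisfy $\|\sum\pi_a^2\|\le2(4+2n/r^2)\le10$. The map $x\mapsto M(x)$ is equivariant. Therefore $\Delta_xM(x)={\cal D}M(x)$, where
$$
{\cal D}M=\sum_a[\pi_a,[\pi_a,M]].
$$
By the Cauchy--Schwarz inequality, $\|{\cal D}M\|\le40\|M\|$ for every operator $M$. Let $Z'$ be defined as $Z_z$, with $y_j$ in place of $x_j$. Then (\ref{heat}) gives
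\begin{equation}\label{undo}
Z_z=e^{-\tau{\cal D}}\,\E[Z'\mid{\cal F}],\qquad\|Z_z\|\le e^{40\tau}\,\E\big[\|Z'\|\,\big|\,{\cal F}\big].
\end{equation}

It remains to treat independent points. Let $p$ be the least even integer above $10d\ln T$. Join two indices $i,j\in I_z$ if $y_i$ is within $d^{2/3}$ of $\pm y_j$, and let $m-1$ be the maximal degree of this graph. By independence and (\ref{balls}), $\Pr\{m>i\}\le T^{9d}d^{-id/4}$. Since $p\le 11Ad\ln d$, the $L^{2p}$ norm of $m$ is at most a constant $C_A$ depending only on $A$.

Split $I_z$ into $m$ sets without edges. By lemma~\ref{kernel}, lemma~\ref{signs} applies in each set to the maps $U(y_j)/\sqrt{9D/d}$. Also $\|N^{-1}\sum_{I_z}M(y_j)\|\le4+\|Z'\|$, since $\int M\,d\sigma=\Theta^2$. Put $u=(\E\|Z'\|^p)^{1/p}$. Symmetrization and the Cauchy--Schwarz inequality give
$$
u\le C\,C_A\,\alpha^{-1/2}\sqrt{4+u}.
$$
For large $\alpha$ this yields $e^{40\tau_0}u\le\eta_0/e$. By (\ref{undo}) and Markov's inequality, the probability in question is at most $e^{-p}$.
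\eprf

\begin{corollary}\label{wframe}
There is an absolute constant $\eta_0>0$ with the following property. Suppose that $\|Z_z\|\le\eta_0$ at a synchronized instant with clock at most $2T$. Then for every weight $w$ and all $Q\in V$,
\begin{equation}\label{upper}
\sum_{j\in I_z}w(x_j)|LQ(x_j)|^2\le C\|Q\|_w^2.
\end{equation}
If also $w\le1$, and $w\le\epsilon$ outside $B(z,2T^9)$, then
\begin{equation}\label{lower}
\|Q\|_w^2\le C\sum_{j\in I_z}w(x_j)|LQ(x_j)|^2+C\|Q\|_{\tw}^2.
\end{equation}
\end{corollary}
\prf
Let $Sf=(N^{-1/2}\Theta f(x_j))_{j\in I_z}$. Let $N\rho\sigma$ be the sum of the laws of these points, so $0\le\rho\le1$. Then $S^*S=\Theta\rho\Theta+Z_z$, and $\|S\|^2\le5$ if $\eta_0\le1$. Lemmas~\ref{weighted} and~\ref{kernel} give (\ref{upper}). They also give $\|wZ_zw^{-1}\|\le C$. By the three lines theorem, $\|w^{1/2}Z_zw^{-1/2}\|\le C\sqrt{\eta_0}\le1/2$.

For $f=LQ$ we have $\Theta f=f$, and hence
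$$
f=S^*Sf-Z_zf+\Theta\big((1-\rho)f\big).
$$
On $B(z,2T^9)$ we have $1-\rho\le\epsilon$, by (\ref{bm}) and the symmetry of the heat kernel. So $(1-\rho)^2w\le\tw$ everywhere. Taking norms in $L^2(w\sigma)$ gives (\ref{lower}).
\eprf

We also need to know that the heat flow removes almost all of the error of the starting points. Fix a maximal $T^9$-separated set ${\cal Z}\subset\Sp$.

\begin{lemma}\label{start}
Let $t\in[T,2T]$. For each $z\in{\cal Z}$ there is an event of probability at least $1-T^{-10d}$, determined by the $x_j(0)$ with $j\in I_z$, such that if all these events hold then
$$
\Big|\sum_j(e^{t\Delta}P)(x_j(0))\Big|\le T^{-d/12}\|P\|_*\qquad\mbox{for all }P\in V.
$$
\end{lemma}
\prf
If $k\le T^{1/4}$, then $\lambda_1^2\ge T^{-1/2}$ and $D\le T^d$. The sum is at most $N\sqrt D\,e^{-\sqrt T}\lambda_1^{-1}\|LP\|_{L^2(\sigma)}$. By (\ref{nik}) with $w=1$, the claim holds surely.

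Let $k>T^{1/4}$, and let $q(x,y)$ be the heat kernel at time $t$ with respect to $\sigma$. We have $D_{T^{-1/4}}\le2(2kT^{-1/4})^d$. So (\ref{dims}) gives $\max q\le d^{Cd}T^{-d/4}N$. The same bound holds at time $t/2$.

Integrate $Lf$ along a geodesic from $c_j$ to $x_j(0)$, and subtract the expectation. This gives $f(x_j(0))-\int f\,d\mu_j=\int\la Lf,d\nu_j\ra$. The $\nu_j$ are independent $\g$-valued measures of mean zero, supported in $B(c_j,6d^2)$, with total variation at most $12d^2$. Put $F_j=e^{t\Delta}\nu_j$. The sum in the lemma equals $\int\la LP,\sum F_j\ra d\sigma$. It is therefore enough to prove $|\sum F_j|\le T^{-d/12}N$ on each ball $B(z,T^9)$.

We have $|F_j(x)|\le12d^2q_j$, where $q_j$ is the maximum of $q(x,\cdot)$ on $B(c_j,6d^2)$. The heat kernel decreases with the distance, so $q(x,\cdot)=\int1_{B(x,u)}\,dm(u)$ for a positive measure $m$ on $(0,\pi r]$. Treating $u\le1$ and $u>1$ separately,
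$$
\sum_jq_j\le\int N\sigma(B_{u+12d^2})\,dm(u)\le d^{Cd}N.
$$
For $x\in B(z,T^9)$, the indices $j\notin I_z$ involve only $u\ge T^9$. At least half of such a ball lies outside $B(x,T)$. So by (\ref{bm}) these indices contribute at most $e^{-cT}N$ to $|\sum F_j(x)|$.

For the other indices we use $\sum q_j^2\le d^{Cd}T^{-d/4}N^2$. If $A$ is large, Hoeffding's inequality gives $|\sum_{I_z}F_j(x)|\le T^{-d/10}N$, except with probability $\exp(-2^d)$. Our event is that this holds on a $T^{-11d}$-net of $B(z,T^9)$, which has at most $T^{Cd^2}$ points. This suffices. Indeed, the estimate $|\nabla e^{t\Delta/2}f|\le\sup|f|$ shows that $\sum_{I_z}F_j$ has Lipschitz constant at most $T^{10d}N$.
\eprf

\section{An upper bound on $N(n,k)$}\label{construction}
This section proves theorem~\ref{main}.

\head{Cells and rounds}
For $i=1,\dots,2n$, take the grid of cubes of side $8nT^8$ in ${\bf R}^n$, shifted by $4iT^8(1,\dots,1)$. The {\it core} of a cube consists of its points on $\Sp$ that are at least $T^8$ away from its boundary. A {\it cell} is a cube with nonempty core. A given coordinate of a point is within $T^8$ of the walls of at most one grid. So every point of $\Sp$ lies in a core for at least $n$ of the grids.

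To a cell we attach the weight
$$
w(x)=\big(1+\dist(x,{\rm core})/T^2\big)^{-4d}.
$$
Outside the cell $w\le\epsilon$. The part of $\Sp$ inside the cell has diameter at most $T^9$. For $u\ge1$, a cell that is $u$ side lengths away from $x$ has $\sqrt{w(x)}\le u^{-2d}\sqrt\epsilon$. Summing over the cells of one grid, we get
\begin{equation}\label{sumw}
\sum\sqrt{\tw(x)}\le C^d\sqrt\epsilon=C^dT^{-12d}.
\end{equation}
By (\ref{bm}), $e^{s\Delta}\tw\le C\tw$ for $s\le2T$. Hence
\begin{equation}\label{heatw}
\|e^{s\Delta}P\|_{\tw}\le C\|P\|_{\tw}\qquad(s\le2T).
\end{equation}

Let $w_{ij}$ be the value at $c_j$ of the weight of the cell of grid $i$ that contains $c_j$, or $0$ if there is no such cell. Put $\chi_{ij}=w_{ij}/\sum_{i'}w_{i'j}$. Then $\sum_i\chi_{ij}=1$ and $w_{ij}/2\le n\chi_{ij}\le w_{ij}$.

Let $h=d^{-5}$. A {\it phase} consists of $T/h$ {\it rounds}, and a round consists of $2n$ {\it slices} of duration $h$, one for each grid. To a round we attach the number $s$, equal to $h$ times the number of later rounds in its phase.

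We take two families of $N$ points, with independent starting positions. Each family goes through two phases. In slice $i$ of a round, point $j$ has speed $\chi_{ij}$ in the first phase, and speed $\beta_s\chi_{ij}$ in the second, where $\beta_s=\beta e^{-s/16}$. Thus every clock advances by $T$ in the first phase, and by the same amount $T'\le17\beta$ in the second.

Fix a slice, and a cell of its grid $i$, with weight $w$. Let $I$ be the set of indices with anchors in the cell. We equip $V$ with the Euclidean norm $\|\cdot\|_{\tw}$. Below, $W,W_1,W_2,W_3$ are standard Brownian motions in $\g^I$. They are chosen independently for each slice, each cell, and each of the two orderings of the families.

\head{The first phase}
Let $y_j$ be the points of one family. Let $u_j$ be the amount by which the clock of $y_j$ will still advance in the current round. Define $J:V\to\g^I$ by
\begin{equation}\label{defJ}
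JQ=\Big(\sqrt{n\chi_{ij}}\,(Le^{u_j\Delta}Q)(y_j)\Big)_{j\in I}.
\end{equation}
Apply lemma~\ref{noise} to the restriction of $J$ to $V_0$, with $H=0$. This gives $\eta$ and, when $\eta$ is small, $\Gamma$. Let the angle $\theta$ be $0$ for $\eta\le1/T$, $\pi/2$ for $\eta\ge2/T$, and linear in between. The points are driven by
$$
d\xi_j=\sqrt{2\chi_{ij}}\,\big(\cos\theta\,\Gamma\,dW+\sin\theta\,dW_1\big)_j.
$$
The first phases of the two families are independent.

\head{The second phase}
Let $x_j$ be the points of the other family, after its own first phase has been completed. We run its second phase alongside the first phase of the $y_j$, slice by slice, with the same $W$. Define $J'$ by (\ref{defJ}), using the points $x_j$ and their clocks. Let $s'$ be the total clock advance in the later rounds of the second phase. Put
$$
F=(1-\varphi_0(\Lambda))\,e^{(s+T'-s')\Delta},\qquad H=\beta_s^{-1/2}\cos\theta\;\Gamma^*JF.
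$$
Lemma~\ref{noise}, applied to $J'$ and $H$ on $V$, gives $\eta',\Phi',\Gamma'$. Let $\theta'$ be $0$ for $\eta'\le1/30$, $\pi/2$ for $\eta'\ge1/15$, and linear in between. The points $x_j$ are driven by
$$
d\xi_j=\sqrt{2\beta_s\chi_{ij}}\,\big(\cos\theta'\,(\Phi'dW+\Gamma'dW_2)+\sin\theta'\,dW_3\big)_j.
$$
In the same way, the second phase of the $y_j$ is run alongside the first phase of the $x_j$. There is no circularity, since neither first phase depends on a second phase. All coefficients are Lipschitz, so the equations have strong solutions.

Each family performs a motion in the sense of section~\ref{sampling}, in a filtration of its own. This filtration reveals the first phase of the family, and only then the first phase of the other family. By lemma~\ref{noise} we may take $\kappa=12/T$ in the first phase and $\kappa=1$ in the second. The endpoints of the rounds are synchronized, with excess at most $\tau_0=12+17\beta$.

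\head{Cancellation}
Let $P\in V$, and let $t_j$ be the total clock advance that remains for a point. By It\^o's formula, the value of $e^{t_j\Delta}P$ at this point has differential $\la Le^{t_j\Delta}P,d\xi_j\ra$. So the sum of $P$ over the $2N$ final points equals the sum of $e^{(T+T')\Delta}P$ over the $2N$ starting points, plus stochastic integrals.

We pair the integrals that were run alongside each other in one slice and one cell. Put $Q=e^{(s+T')\Delta}P$ and $Q'=e^{s'\Delta}P$, so that $Q=\varphi_0(\Lambda)Q+FQ'$. When $\theta=\theta'=0$, the sum of the two differentials is $\sqrt{2/n}$ times
$$
\big\la\Gamma^*J\varphi_0(\Lambda)Q,\,dW\big\ra+\sqrt{\beta_s}\,\big\la HQ'+\Phi'^*J'Q',\,dW\big\ra+\sqrt{\beta_s}\,\big\la\Gamma'^*J'Q',\,dW_2\big\ra.
$$
Let ${\cal E}(P)$ be the integral of this sum over the times in the slice at which $\theta=\theta'=0$. Note that $\varphi_0(\Lambda)Q\in V_0$. By lemma~\ref{noise}, (\ref{bern}) and (\ref{heatw}), the integrand has norm at most $C\sqrt{\beta/n}\,\|P\|_{\tw}$. By the It\^o isometry, the dual norm of ${\cal E}$ has mean square at most $n^2|I|\le n^2T^{9d}$. So, except with probability $T^{-6d}$,
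\begin{equation}\label{err}
|{\cal E}(P)|\le T^{8d}\|P\|_{\tw}\qquad\mbox{for all }P\in V.
\end{equation}

\head{Choosing an outcome}
Call $z\in{\cal Z}$ {\it good} if the following hold for both families:
\begin{enumerate}
\item $\|Z_z\|\le\eta_0$ at the beginning and at the end of every round.
\item Every point with index in $I_z$ stays within $T$ of its anchor. During each round it stays within $1/d$ of its position at the beginning of that round.
\item The event of lemma~\ref{start} holds, with $t=T+T'$.
\end{enumerate}
There are at most $T^2$ slices in all. By proposition~\ref{frame}, (\ref{bm}) and lemma~\ref{start}, a given $z$ fails to be good with probability at most $T^{-6d}$.

Our bad events are these failures, and the failures of (\ref{err}). The independent inputs are the starting points and the Brownian motions of the cells. In one slice, information travels between anchors only inside a cell. So each bad event is determined by the inputs within $T^{12}$ of its point $z$, or of its cell. Counting points of ${\cal Z}$ and cells, we see that it shares inputs with at most $T^{5d}$ other bad events. Since $eT^{-6d}(T^{5d}+1)<1$, the local lemma \cite{EL} shows that with positive probability no bad event occurs. We work on this event from now on.

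We claim that $\theta=\theta'=0$ at all times. Given a cell, choose $z\in{\cal Z}$ such that the cell meets $\Sp$ inside $B(z,2T^9)$. Apply corollary~\ref{wframe} to either family at the beginning of a round. The weight of a point and the weight of its anchor differ by a factor of at most $2$. So the terms of (\ref{lower}) with $j\notin I$ have $w\le2\tw$, and by (\ref{upper}) their sum is at most $C\|Q\|_{\tw}^2$.

During the round, a point $x$ moves to $\exp(v)x$ with $|v|\le1/d$, and $u_j\le1/d$. By rotation invariance,
$$
\big|(Le^{u_j\Delta}Q)(\exp(v)x)\big|=\Big|\sum_{l,m\ge0}\frac{u_j^m}{l!\,m!}\,(LL_v^l\Delta^mQ)(x)\Big|.
$$
For any $f$ we have $|LL_v^lf|^2\le|v|^{2l}\sum|LL_{a_1}\cdots L_{a_l}f|^2$, the sum being over all $a_1,\dots,a_l$. So by (\ref{upper}) and (\ref{bern}), the terms with $(l,m)\ne(0,0)$ change $|JQ|$ by at most $Cd^{-1}\|Q\|_w$. Therefore, throughout the round,
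$$
|JQ|^2\le C\|Q\|_w^2,\qquad\|Q\|_w^2\le C\big(|JQ|^2+\|Q\|_{\tw}^2\big),
$$
and the same holds for $J'$. Now (\ref{point}) for $V_0$ gives $\eta\le Ce^{-cd}\le1/T$. By (\ref{high}) we have $|HQ|^2\le C\beta^{-1}\|Q\|_w^2$. Together with (\ref{point}) this gives $\eta'\le C/\alpha+C/\beta$. This is at most $1/30$ for large $\beta$ and $\alpha$, and the claim is proved.

So the functionals ${\cal E}$ account for all the stochastic integrals. Denote the final points of the two families by $p_1,\dots,p_{2N}$. By (\ref{err}), (\ref{nik}) and (\ref{sumw}), the sum of all the $|{\cal E}(P)|$ is at most $2T^2\cdot T^{8d}\cdot C^dT^{-12d}\|P\|_*$. Adding the estimate of lemma~\ref{start}, we obtain
\begin{equation}\label{almost}
\Big|\sum_jP(p_j)\Big|\le3T^{-d/12}\|P\|_*\qquad\mbox{for all }P\in V.
\end{equation}

\head{Removing the last error}
We show that, with $K=d^{Cd}$ and for all $P\in V$,
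\begin{equation}\label{mz}
\sum_j|LP(p_j)|\ge K^{-1}\|P\|_*,\qquad\sum_j\max_{B(p_j,1)}|LLP|\le K\|P\|_*,
\end{equation}
where $|LLP|^2=\sum_a|LL_aP|^2$. It is essential that $K$ does not depend on $A$.

For $y\in\Sp$ take the weight $\omega_y(x)=(1+\dist(x,y)/d^{20})^{-4d}$. It satisfies
\begin{equation}\label{mass}
\int\omega_y^{3/8}d\sigma\le d^{Cd}\sigma(B_1)\le d^{Cd}/N.
\end{equation}
Corollary~\ref{wframe} applies to $\omega_y$ and the final points of each family, with $z\in{\cal Z}$ nearest to $y$. Using (\ref{point}), (\ref{lower}) and (\ref{nik}),
$$
|LP(y)|\le C\|P\|_{\omega_y}\le C\sum_j\sqrt{\omega_y(p_j)}\,|LP(p_j)|+C\epsilon^{1/8}N\int\omega_y^{3/8}|LP|\,d\sigma.
$$
Integrate against $N\,d\sigma(y)$ and use (\ref{mass}). For large $A$ the last term contributes at most $\|P\|_*/2$. This proves the first inequality in (\ref{mz}).

For the second, sum (\ref{upper}) over the $n$ coordinate functions $Q$. Their squared gradients add up to a constant. It follows that $B(y,1)$ contains at most $CN\int\omega_y\,d\sigma\le d^{Cd}$ of the points. By (\ref{point}) and (\ref{bern}), $|LLP|\le C\|P\|_{\omega_y}$ on $B(y,2)$. So the second sum in (\ref{mz}) is at most
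$$
d^{Cd}\,\sigma(B_1)^{-1}\int\|P\|_{\omega_y}\,d\sigma(y).
$$
By (\ref{nik}) and (\ref{mass}) this is at most $K\|P\|_*$.

Take $A$ so large that $3T^{-d/12}<1/(16K^3)$. Following \cite{BRV}, for $P\in V$ put
$$
v_j=\frac{1}{4K^2}\cdot\frac{LP(p_j)}{|LP(p_j)|+1/(4NK)},\qquad p_j(P)=\exp(v_j)\,p_j.
$$
These points depend continuously on $P$. If $\|P\|_*=1$, then Taylor's formula, (\ref{almost}) and (\ref{mz}) give
$$
\sum_jP(p_j(P))\ge-3T^{-d/12}+\frac1{4K^2}\cdot\frac1{2K}-\frac{K}{16K^4}>0.
$$
Thus the continuous map from $V$ to $V^*$ that sends $P$ to the functional $Q\mapsto\sum_jQ(p_j(P))$ pairs positively with $P$ on the boundary of the convex body $\{\|P\|_*\le1\}$. By Brouwer's theorem it vanishes at some $P_0$. The points $p_j(P_0)$ solve the design equations.

They are within $1/(4K^2)$ of the $p_j$. So (\ref{mz}) gives $\sum_j|LQ(p_j(P_0))|\ge\|Q\|_*/(2K)$ for all $Q\in V$, and the solution is regular. The nearby solutions then form a manifold whose tangent space is the kernel of the Jacobian. If two points coincide, moving them in opposite directions is a tangent vector, and a short path in the manifold separates them. Repeating this, we obtain a regular design with $2N\le4\alpha D/d$ distinct points. Theorem~\ref{main} is proved.
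\eprf

\end{document}
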